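\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pidet}{\Pi^{\mathrm{det}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Prescribing the Law of the Discounted Return\\ of a Finite Markov Decision Process}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
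{\bf Abstract.} We ask which distributions a controller can produce as the law of the normalized discounted return of a finite communicating Markov Decision Process (MDP) with random transitions. Let $K\subset\R^d$ be the polytope of feasible long-run average rewards. For all discount factors $\beta$ close to one, every density $f$ on a given compact subset of the interior of $K$ is produced by a deterministic policy, up to a total variation error of $e^{-c/(1-\beta)}(1+\int f\log^+f)$. Doubling distributions on a convex body inside $K$ are produced exactly as soon as the return can be confined to a slightly smaller set. For real rewards and irreducible models in which the noise dominates the control, we find the sharp limit. All targets of entropy at most $e^{\gamma/(1-\beta)}$ are asymptotically attainable if $\gamma<I^*$, and some are not if $\gamma>I^*$. The constant $I^*$ is given explicitly by risk-sensitive average rewards.

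\section{Introduction}

The standard theory of discounted MDPs describes completely what a controller can do with the expectation of the return. Even for vector-valued rewards, the attainable expectations form a polytope given by a linear program, see \cite{puterman}. Far less is known about the set of attainable \emph{laws} of the return.

This set is the feasible region of every problem whose objective depends on the return distribution. Such problems have been studied for expected utilities (\cite{chung,br14}) and in distributional reinforcement learning (\cite{bdr,marthe,pires}). \cite{bgj} allow a general functional $H$ of the law and solve the finite horizon problem through a lifted MDP whose states are distributions. For the infinite horizon they prove that optimal policies exist when $H$ is Wasserstein-Lipschitz. They propose fitting the return to a target law as an application, and \cite{bv} develop a policy gradient method for this task. These works explain how to search for the best approximation of a target. They leave open how good it is, and which targets can be met.

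Another line of research concerns targets consisting of one point. Without noise and for $\beta$ close to one, every feasible payoff is the discounted average of a deterministic action sequence (\cite{sorin,fm}). Example 4.1 in \cite{bgj} is of this kind. The associated decision problems are studied in \cite{bho} and, for stochastic models, in \cite{bertrand}. In the presence of noise, one can draw a point from the target and then run a policy with this average reward. This approximates the target weakly, but says nothing about total variation. Indeed, return laws under fixed policies include the Bernoulli convolutions, whose absolute continuity depends on arithmetic properties of $\beta$ (\cite{erdos,solomyak}).

Here we show that feedback gives control over the law at all scales simultaneously. Let $F^\sigma$ be the law of $R=(1-\beta)\sum_n\beta^nr(X_n,A_n)\in\R^d$ under the policy $\sigma$, and let $K$ be the polytope of feasible average rewards. For a law $G$ with density $f$ put $\Ent(G)=\int f\log^+f$. Our {\em contributions}, for communicating models with at least one random transition and $\beta$ close to one, are the following.

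(i) For every $G$ on a given compact subset of the interior of $K$ there is a deterministic policy with
\[
\|F^\sigma-G\|_{TV}\le e^{-c/(1-\beta)}\big(1+\Ent(G)\big)
\]
(Theorem \ref{thm:entropy}). No regularity of the density is needed. Consequently, the absolutely continuous total variation limits of return laws as $\beta\to1$ are exactly the absolutely continuous laws on $K$.

(ii) For a doubling law on a convex body, matching the whole law is no harder than keeping $R$ slightly inside the body (Theorem \ref{thm:doubling}). For instance, a deterministic policy in a model with two states and two actions can have a return which is exactly uniform, exactly Beta or exactly truncated normal.

(iii) For real rewards and irreducible models we determine how much entropy can be produced (Theorem \ref{thm:sharp}). Apart from one boundary case there are two regimes. In the first, every law is asymptotically attainable, including the singular ones. In the second, the critical entropy is $\exp\big((I^*+o(1))/(1-\beta)\big)$ with an explicit constant $I^*$. The finest scale at which the return can be placed is then doubly exponentially small in the effective horizon.

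The main idea is that a trajectory which misses its target need not be corrected. It adopts a new target, and successful trajectories shift their targets slightly so as to fill the gap. The policy thus feeds back on the current distribution, in the spirit of the lifted MDP of \cite{bgj}, and a long transport is split into moves between neighbours, as in their Section 5.3. Mass is lost only where the target is uneven, and the entropy bounds the number of scales at which this happens.

Several tools are borrowed. Single trajectories are steered by approachability (\cite{blackwell,shimkin}) with a drift estimate as in \cite{hajek}. The summation of entropy increments over scales comes from fractal geometry (\cite{hs}). Randomization is removed by the vertex rounding of \cite{lst}. Purification theorems such as \cite{fp} require atomless models and do not apply here.

The {\em outline} is as follows. Section \ref{sec:model} describes the model. Section \ref{sec:match} contains the matching construction in abstract form. We apply it to vector-valued rewards in Section \ref{sec:vector} and derive the sharp threshold in Section \ref{sec:sharp}. Section \ref{sec:appl} gives consequences for distributional optimization and an example.

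\section{The model}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $B(z,u)$ for the closed ball and $P(Y)$ for the probability distributions on a Borel set $Y$. The total variation distance is $\|F-G\|=\sup_B|F(B)-G(B)|$. A convex body is a compact convex set with non-empty interior. We put $\Ent(G)=\int f\log^+f$ if $G\in P(\R^d)$ has a Lebesgue density $f$, and $\Ent(G)=\infty$ otherwise. The model consists of
\begin{itemize}
\item[(i)] a finite state space $E$ and a finite action space $A$,
\item[(ii)] a transition probability $q$ from $E\times A$ to $E$,
\item[(iii)] a reward $r:E\times A\to\R^d$, scaled so that $|r|\le1$,
\item[(iv)] an initial distribution $\nu$ and a discount factor $\beta=1-\eps\in(0,1)$.
\end{itemize}
Let $\Pi$ be the set of randomized history dependent policies and $\Pidet$ the subset of deterministic ones. The history $(X_0,A_0,\ldots,X_n)$ generates the $\sigma$-algebra $\mathcal F_n$. We write $\PP^\sigma_\nu$ and $\PP^\sigma_x$ for the induced measures and drop the indices when they are clear. With $r_n=r(X_n,A_n)$ let
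\[
S_n=\eps\sum_{i<n}\beta^ir_i,\qquad R=\lim_{n\to\infty}S_n,\qquad F^\sigma=\PP^\sigma_\nu(R\in\cdot).
\]
Then $|S_n|\le1-\beta^n$ and $|R-S_n|\le\beta^n$. The polytope of feasible average rewards is
\[
K=\Big\{\sum_{x,a}\mu(x,a)r(x,a):\ \mu\in P(E\times A),\ \sum_a\mu(\cdot,a)=\sum_{x,a}q(\cdot|x,a)\mu(x,a)\Big\}.
\]
Throughout the paper we assume:
\begin{description}
\item[(C1)] The model is communicating, i.e., every state can be reached from every other state under some policy, and $K$ has non-empty interior.
\item[(C2)] For some pair $(x^*,a^*)$ the law $q(\cdot|x^*,a^*)$ is not a point mass.
\end{description}
The letters $c,C$ denote positive constants which may change from line to line. They never depend on $\beta$, $\nu$, the target law or the policy. The same applies to the threshold implicit in the words ``for $\beta$ close to one''.

Let $g(e)=\max_{z\in K}\langle e,z\rangle$. In a communicating model, $g(e)$ is the optimal average of the reward $\langle e,r\rangle$ from every state, and there is a function $\varphi_e:E\to\R$ with
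\begin{equation}\label{eq:aoe}
g(e)+\varphi_e(x)=\max_a\Big\{\langle e,r(x,a)\rangle+\sum_{x'}q(x'|x,a)\varphi_e(x')\Big\},
\end{equation}
see Chapters 8 and 9 in \cite{puterman}. Hence the optimal $n$-stage value divided by $n$ converges to $g(e)$. The convergence is uniform over unit vectors $e$, since all these functions are $1$-Lipschitz in $e$.

Condition (C2) provides a source of randomness. Let $f_0(x^*)=a^*$. For $x\ne x^*$ let $f_0(x)$ be an action which with positive probability reduces the graph distance to $x^*$. Under this \emph{noise rule}, every path of $|E|$ steps contains a non-degenerate transition. Its conditional probability is therefore at most $\bar q$, the largest transition probability below one.

\begin{remark}
If (C2) fails, we can attach an independent fair coin to the state in each period. All results below then hold with $\Pi$ in place of $\Pidet$.
\end{remark}

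The following standard observation explains why targets have to live on $K$.

\begin{proposition}\label{prop:K}
Every weak limit of return laws $F^{\sigma_\beta}$ as $\beta\to1$ is concentrated on $K$.
\end{proposition}

\begin{proof}
By \eqref{eq:aoe}, $\langle e,r_n\rangle\le g(e)+\varphi_e(X_n)-\varphi_e(X_{n+1})+\xi_{n+1}$ with bounded martingale differences $\xi_n$. Thus $\langle e,R\rangle\le g(e)+C\eps+\eps\sum_n\beta^n\xi_{n+1}$. The last term is centred and has variance at most $C\eps$. It remains to note that $K$ is the intersection of finitely many half-spaces $\{z:\langle e,z\rangle\le g(e)\}$.
\end{proof}

\section{Matching a distribution scale by scale}\label{sec:match}

We separate the steering of single trajectories from the control of their distribution. In this section we fix a convex body $\Gamma\subset B(0,1)$, an integer $m\ge2$ and numbers $s\in(0,1]$ and $L\ge2$.

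\begin{definition}
A \emph{steering scheme} consists of times $n_0<n_1<\ldots$ and a deterministic non-anticipating rule for choosing actions. At time $n_k$ the rule receives an \emph{order} $\tau_k\in\Gamma$. At time $n_{k+1}$, before the next order, it returns a \emph{report} $\tau_k'\in\Gamma$. The orders are \emph{admissible} if $\tau_k$ is a function of the history up to time $n_k$ and
\[
|\tau_k-\tau'_{k-1}|\le sm^{-k}\qquad\text{for }k\ge1.
\]
Admissible orders turn the scheme into a policy in $\Pidet$. The scheme has \emph{quality} $(\delta,\zeta)$ if, for all admissible orders and all $k\ge0$:
\begin{description}
\item[(S1)] $|\tau'_k-\tau_k|\le Lm^{-k}$,
\item[(S2)] $\PP(\tau'_k\ne\tau_k\mid\mathcal F_{n_{k-1}})\le\delta$, where $\mathcal F_{n_{-1}}$ is trivial,
\item[(S3)] every history up to time $n_k$ has probability at most $\zeta^{k+1}$.
\end{description}
\end{definition}

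One should think of $\tau_k$ as the point at which the return is aimed. We may move it a little on purpose, and occasionally the noise moves it much further. By (S1) the limit $\tau_\infty=\lim_k\tau_k\in\Gamma$ exists, and
\begin{equation}\label{eq:tail}
|\tau_\infty-\tau_k|\le2(L+1)m^{-k}\le3Lm^{-k}.
\end{equation}

Put $\Lambda=(L+4)m$ and $u_k=sm^{-k-1}/4$. Let $G\in P(\Gamma)$ and $D\ge1$. For $k\ge0$ let $\mathcal P_k$ be a partition of $\Gamma$ into at most $D^{k+1}$ non-empty Borel \emph{cells} of diameter at most $u_k$, and fix a point $t_Q$ in each cell $Q$. We call $Q\in\mathcal P_k$ \emph{light} if
\[
G(Q)<D^{-k-1}\qquad\text{or}\qquad D\,G(Q)<G\big(B(t_Q,2\Lambda m^{-k})\big).
\]
Let $U_k$ be the set of points within distance $3\Lambda m^{-k}$ of a light cell of $\mathcal P_k$.

\begin{proposition}\label{prop:match}
Suppose that a steering scheme has quality $(\delta,\zeta)$ with $D^2\max\{\delta,\zeta\}\le1/4$. Then there are admissible orders such that
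\begin{equation}\label{eq:match}
\|\law(\tau_\infty)-G\|\le\sum_{k:\,U_k\ne\emptyset}\Big(\delta\,G(U_k)+(D\zeta)^{k+1}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal H_k$ be the finite set of histories up to time $n_k$ which have positive probability under the orders chosen so far. Let $\dagger$ be an extra symbol, which collects lost mass. Together with the orders we construct weights $w_k(h,Q)\ge0$ for $h\in\mathcal H_k\cup\{\dagger\}$ and $Q\in\mathcal P_k$. We write $w_k(h)=\sum_Qw_k(h,Q)$ and call $Q$ a \emph{label} of $h$ if $w_k(h,Q)>0$. The weights will have three properties.
\begin{description}
\item[(W1)] $\sum_hw_k(h,Q)=G(Q)$ for all $Q\in\mathcal P_k$, where the sum includes $\dagger$.
\item[(W2)] $w_0(h)=\PP(h)$ on $\mathcal H_0$, and $w_k(h)\le w_{k-1}(h^\circ)\PP(h|h^\circ)$ if $h\in\mathcal H_k$ extends $h^\circ\in\mathcal H_{k-1}$. In particular $w_k(h)\le\PP(h)$.
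\item[(W3)] If $Q$ is a label of $h\in\mathcal H_k$, then $t_Q$ is an admissible order at $h$.
\end{description}
We start with $w_0(h,Q)=\PP(h)G(Q)$ and $w_0(\dagger,Q)=0$. Suppose that $w_k$ is given.

\emph{Step 1: The orders.} Consider the non-negative matrices on $\mathcal H_k\times\mathcal P_k$ which have the same row and column sums as $w_k$ and vanish wherever $w_k$ does. Replace $w_k$ by a vertex of this polytope, keeping the row $\dagger$. This preserves (W1)--(W3). The support of a vertex is a forest in the bipartite graph of rows and columns, since weights on a cycle could be perturbed in both directions. If $i$ histories have two or more labels, counting edges gives $2i<i+|\mathcal P_k|$. By (S3), these \emph{split} histories have total probability at most $(D\zeta)^{k+1}$.

If $h$ has labels, choose one of them, say $Q$, and order $\tau_k=t_Q$. Otherwise give any admissible order. Two admissible orders at $h$ differ by at most $2m^{-k}$. By (S1), on every continuation of $h$,
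\begin{equation}\label{eq:near}
|\tau_k'-t_Q|\le(L+2)m^{-k}\qquad\text{for every label $Q$ of $h$.}
\end{equation}

\emph{Step 2: Hits and misses.} For $h'\in\mathcal H_{k+1}$ extending $h\in\mathcal H_k$ put $\bar w(h',Q)=w_k(h,Q)\PP(h'|h)$, and put $\bar w(\dagger,Q)=w_k(\dagger,Q)$. A pair $(h',Q)\in\mathcal H_{k+1}\times\mathcal P_k$ of positive weight is a \emph{hit} if $\tau'_k(h')=t_Q$, and a \emph{miss} otherwise. For $\mathcal A\subset\mathcal P_k$ let $\mathcal A^+=\bigcup_{Q\in\mathcal A}B(t_Q,\Lambda m^{-k})$. We claim that
\begin{equation}\label{eq:miss}
\sum_{(h',Q)\text{ miss},\ Q\in\mathcal A}\bar w(h',Q)\le\delta\,G(\mathcal A^+)+(D\zeta)^{k+1}.
\end{equation}
The second term accounts for the split histories. Every other miss has $\tau_k'\ne\tau_k$. For $k=0$ the claim follows from (S2), because $\mathcal A^+\supset\Gamma$ unless $\mathcal A$ is empty.

Let $k\ge1$, and let $\mathcal H^\circ$ be the set of $h^\circ\in\mathcal H_{k-1}$ which have an extension in $\mathcal H_k$ with a label in $\mathcal A$. By (W3), and by \eqref{eq:near} at level $k-1$, every label of such an $h^\circ$ is contained in $\mathcal A^+$. Here we use $(L+2)m+2\le\Lambda$. Hence $\sum_{h^\circ\in\mathcal H^\circ}w_{k-1}(h^\circ)\le G(\mathcal A^+)$ by (W1). By (W2) and (S2), the misses in question weigh at most
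\[
\sum_{h^\circ\in\mathcal H^\circ}w_{k-1}(h^\circ)\,\PP(\tau'_k\ne\tau_k\mid h^\circ)\le\delta\,G(\mathcal A^+).
\]

\emph{Step 3: The repair.} Call $Q\in\mathcal P_k$ \emph{safe} if no light cell meets $B(t_Q,\Lambda m^{-k})$. If $(h',Q)$ is a miss and $Q$ is not safe, transfer its weight to $(\dagger,Q)$. By \eqref{eq:miss}, the total transferred weight is at most $\delta G(U_k)+(D\zeta)^{k+1}$. It is zero if $U_k=\emptyset$.

Now let $(h',Q)$ be a miss of weight $\omega$ with $Q$ safe. The segment from $\tau_k'(h')$ to $t_Q$ lies in $\Gamma$. Follow it in steps of length at most $u_k$, record the cells visited and erase loops. This gives distinct cells $Q_0,\ldots,Q_j=Q$ with $\tau_k'(h')\in Q_0$, such that consecutive cells contain points at distance at most $u_k$. By \eqref{eq:near} none of them is light. Move the weight of the miss from column $Q$ to column $Q_0$. For each $i<j$ issue a \emph{request} to move an amount $\omega$ of free weight from column $Q_i$ to column $Q_{i+1}$. Here the \emph{free} weight of a column is the original weight of its hits and of its entry in row $\dagger$. All these moves are made within rows. Taken together, they leave every column sum unchanged.

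All requests can be served at the same time. Let $Q'$ be a cell which is not light. The misses with label $Q'$, and the misses which request weight from $Q'$, have labels in $\mathcal A=\{Q:|t_Q-t_{Q'}|\le\Lambda m^{-k}\}$. By \eqref{eq:miss} their total weight is at most
\[
\delta\,G\big(B(t_{Q'},2\Lambda m^{-k})\big)+(D\zeta)^{k+1}\le\big(\delta D+(D^2\zeta)^{k+1}\big)G(Q')\le G(Q')/2.
\]
Thus at least $G(Q')/2$ is free in column $Q'$, and at most $G(Q')/2$ is requested. We serve the requests from disjoint portions of the free weight, so that no portion moves twice.

Let $\tilde w$ be the resulting weights. They have column sums $G(Q')$. Moreover, if $\tilde w(h',Q')>0$ with $h'\ne\dagger$, then every point of $Q'$ is within distance $3u_k$ of $\tau'_k(h')$.

\emph{Step 4: The next scale.} For $h'\in\mathcal H_{k+1}\cup\{\dagger\}$ and $Q''\in\mathcal P_{k+1}$ put
\[
w_{k+1}(h',Q'')=\sum_{Q'\in\mathcal P_k:\,G(Q')>0}\tilde w(h',Q')\,\frac{G(Q'\cap Q'')}{G(Q')}.
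\]
Properties (W1) and (W2) hold by construction. A label $Q''$ of $h'\ne\dagger$ satisfies $|t_{Q''}-\tau'_k(h')|\le3u_k+u_{k+1}\le sm^{-k-1}$, which is (W3).

\emph{Step 5: The limit.} Let $\psi:\Gamma\to[0,1]$ be Lipschitz. If $Q$ is a label of $h\in\mathcal H_k$, then on every continuation of $h$ the point $\tau_\infty$ is within $Cm^{-k}$ of all points of $Q$. Hence (W1) and (W2) give, as $k\to\infty$,
\[
\EE\psi(\tau_\infty)\ge\sum_{h\in\mathcal H_k}\sum_Qw_k(h,Q)\psi(t_Q)-o(1)\ge\int\psi\,dG-w_k(\dagger)-o(1).
\]
By Step 3, $w_k(\dagger)$ is at most the right-hand side of \eqref{eq:match}. The supremum of $\int\psi\,dG-\EE\psi(\tau_\infty)$ over all such $\psi$ is $\|\law(\tau_\infty)-G\|$.
\end{proof}

Next we choose the partitions. For $D_0\ge2$, we call $G\in P(\Gamma)$ \emph{$D_0$-doubling on $\Gamma$} if $G(B(t,2u))\le D_0\,G(B(t,u))$ for all $t\in\Gamma$ and $u>0$. By convexity, any measurable density on $\Gamma$ with values in $[c_1,c_2]\subset(0,\infty)$ is $2^dc_2/c_1$-doubling.

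\begin{proposition}\label{prop:two}
There is a constant $C$, depending only on $d,m,s,L$, such that the following holds for every scheme of quality $(\delta,\zeta)$ and every $G\in P(\Gamma)$.
\begin{itemize}
\item[a)] There are admissible orders with $\|\law(\tau_\infty)-G\|\le C\zeta+C\delta(1+\Ent(G))$, where $0\cdot\infty=0$.
\item[b)] If $G$ is $D_0$-doubling on $\Gamma$ and $D_0^C\max\{\delta,\zeta\}\le1$, then there are admissible orders with $\law(\tau_\infty)=G$.
\end{itemize}
\end{proposition}

\begin{proof}
Part a): Let $l_k=sm^{-k-1}/(4\sqrt d)$ for $k\in\mathbb Z$. Given a shift $\xi\in\R^d$, the cubes of level $k$ are the sets $\xi+l_k(z+[0,1)^d)$ with $z\in\mathbb Z^d$. These grids are nested. Let $\mathcal P_k$ consist of the non-empty intersections of the level $k$ cubes with $\Gamma$. Then $|\mathcal P_k|\le C_0m^{dk}$ for a constant $C_0$. Put
\[
J=\lceil6\Lambda/l_0\rceil,\qquad D=\max\{C_0,\,2m^d,\,2(2J+1)^d\}.
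\]
We may assume $D^2\max\{\delta,\zeta\}\le1/4$, since otherwise the claim is trivial. Then $\sum_k(D\zeta)^{k+1}\le2D\zeta$. This settles the case $\delta=0$. It remains to find, for $\Ent(G)<\infty$, a shift with $\sum_kG(U_k)\le C(1+\Ent(G))$.

The \emph{neighbourhood} of a cube $Q$ is the family of the $(2J+1)^d$ cubes of the same level centred around $Q$. Call $Q$ \emph{balanced} if the largest $G$-mass in its neighbourhood is at most twice the smallest. Suppose that $Q$ has level $k$, is balanced and satisfies $G(Q)\ge2D^{-k-1}$. Let $Q'\in\mathcal P_k$ be within distance $3\Lambda m^{-k}$ of a point of $Q$. Then the neighbourhood of $Q$ covers $B(t_{Q'},2\Lambda m^{-k})$, and the choice of $D$ shows that $Q'$ is not light. So $Q$ does not meet $U_k$. If $b_k$ denotes the total mass of the unbalanced cubes of level $k$, we obtain
\[
G(U_k)\le b_k+2D^{-k-1}|\mathcal P_k|\le b_k+2^{1-k}.
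\]

Fix an integer $j$ with $m^j\ge4dJ$, and let $\xi$ be uniform on $[0,l_{-j})^d$. Define
\[
\mathcal E_k=\sum_{Q\text{ of level }k}G(Q)\log\frac{G(Q)}{l_k^d},\qquad k\ge-j.
\]
By Jensen's inequality, $\mathcal E_k$ is non-decreasing in $k$ and $-C\le\mathcal E_k\le\Ent(G)$. For $k\ge0$ we have
\[
\mathcal E_k-\mathcal E_{k-j}=\sum_{\hat Q\text{ of level }k-j}G(\hat Q)\,\mathrm{KL}(\hat Q).
\]
Here $\mathrm{KL}(\hat Q)$ is the relative entropy of the conditional masses of the $m^{jd}$ subcubes of $\hat Q$ with respect to the uniform distribution. By compactness, $\mathrm{KL}(\hat Q)\ge c$ whenever the largest of these masses exceeds twice the smallest. Hence the unbalanced cubes of level $k$ whose neighbourhood lies inside a single cube of level $k-j$ have total mass at most $C(\mathcal E_k-\mathcal E_{k-j})$.

Given the grid of level $k$, the position of a cube inside its ancestor of level $k-j$ is uniform. Its neighbourhood therefore lies inside this ancestor with probability at least $1-2dJm^{-j}\ge1/2$. Averaging over $\xi$ and telescoping gives
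\[
\EE_\xi\sum_{k\ge0}b_k\le2C\,\EE_\xi\sum_{k\ge0}(\mathcal E_k-\mathcal E_{k-j})\le2Cj\big(\Ent(G)+C\big).
\]
So a suitable shift exists.

Part b): Let $\{t_Q\}$ be a maximal $u_k/2$-separated subset of $\Gamma$, and let $\mathcal P_k$ be its Voronoi partition, with ties broken by a fixed ordering. Then $\Gamma\cap B(t_Q,u_k/5)\subset Q\subset B(t_Q,u_k/2)$. Fix an integer $j$ with $2^j\ge40\Lambda m/s$ and put $D=D_0^j$. Doubling the radius $u_k/5$ a total of $j$ times gives $G(B(t_Q,2\Lambda m^{-k}))\le DG(Q)$. Doubling it $j(k+1)$ times gives $1=G(B(t_Q,2))\le D^{k+1}G(Q)$. Hence $|\mathcal P_k|\le D^{k+1}$ and no cell is light. For $C\ge2j+2$, Proposition \ref{prop:match} applies and the sum in \eqref{eq:match} is empty.
\end{proof}

\section{Attainable distributions}\label{sec:vector}

We now construct a scheme for which $\tau_\infty=R$ with high probability. Fix a convex body $\Gamma\subset\inte K$ and $\eta\in(0,1]$. Let
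\[
\Gamma_\eta=\{z:B(z,\eta)\subset\Gamma\},\qquad\lambda=\max_{x\in E}\ \inf_{\sigma\in\Pi}\PP_x^\sigma(R\notin\Gamma_\eta).
\]
Choose $\chi\in(0,1]$ with $\Gamma+B(0,\chi)\subset K$ and put $\kappa=\min\{\chi/16,\eta/6\}$.

For a unit vector $e$, a \emph{round in direction $e$} consists of $\ell$ steps. The first $|E|$ steps use the noise rule. The remaining ones follow a deterministic policy which maximizes the expected sum of the rewards $\langle e,r\rangle$. By the remark after \eqref{eq:aoe} we can fix $\ell$ so that, for all starting states, all $e$ and all $\tau\in\Gamma$,
\begin{equation}\label{eq:round}
\EE\sum_{n\text{ in the round}}\langle e,r_n\rangle\ge\ell\big(g(e)-\chi/4\big)\ge\ell\big(\langle e,\tau\rangle+3\chi/4\big).
\end{equation}
The parameters of the scheme are
\begin{equation}\label{eq:par}
m=\lceil32/\kappa\rceil,\qquad s=\kappa/4,\qquad L=20/\kappa.
\end{equation}
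Let $N$ be the least multiple of $\ell$ with $\beta^N\le\kappa/2$, and let $n_k$ be the least multiple of $\ell$ with $\beta^{n_k}\le(1-\kappa/8)m^{-k}$. For $\beta$ close to one we have $n_0\ge c/\eps$ and
\begin{equation}\label{eq:times}
\beta^N\ge\frac\kappa4,\qquad\frac{m^{-k}}2\le\beta^{n_k}\le m^{-k},\qquad N+\frac1\eps\le n_{k+1}-n_k\le\frac{\log(2m)}\eps.
\end{equation}
We call $(n_k,n_{k+1}]$ the $k$-th \emph{block}. The \emph{deviation} from a point $\tau\in\Gamma$ is $\Delta_n=\beta^{-n}\big((1-\beta^n)\tau-S_n\big)$. It satisfies
\begin{equation}\label{eq:dev}
\Delta_{n+1}-\Delta_n=\frac\eps\beta(\Delta_n+\tau-r_n).
\end{equation}
For $\beta$ close to one, the increments are at most $4\eps$ while $|\Delta_n|\le1$. Also, $|\Delta_{n_0}|\le2(\beta^{-n_0}-1)\le\kappa$ for every $\tau\in\Gamma$. By \emph{tracking} $\tau$ we mean playing rounds, each in the direction of the deviation at its start. If the deviation is zero, the direction is arbitrary.

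\begin{lemma}\label{lem:track}
Let $\beta$ be close to one. Suppose that $|\Delta_n|\le\kappa$ and that $\tau$ is tracked from time $n$ for $T\le\log(2m)/\eps$ steps, where $T$ is a multiple of $\ell$. Then, with conditional probability at least $1-e^{-c/\eps}$, both of the following hold.
\begin{itemize}
\item[a)] $|\Delta|\le2\kappa$ at the end of every round.
\item[b)] $|\Delta_{n+T}|\le\kappa/2$, provided that $\Delta_n=0$ or $T\ge1/\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta$ and $\Delta'$ be the deviations before and after a round, with $|\Delta|\le2\kappa$. Then $|\Delta'-\Delta|\le4\ell\eps$. If $|\Delta|<\kappa/4$, this gives $|\Delta'|\le\kappa/3$. Otherwise let $e=\Delta/|\Delta|$. By \eqref{eq:dev},
\[
|\Delta'|-|\Delta|\le\langle e,\Delta'-\Delta\rangle+C\eps^2\le\eps\sum_{i\text{ in the round}}\big(|\Delta|+\langle e,\tau-r_i\rangle\big)+C\eps^2.
\]
By \eqref{eq:round} and $2\kappa\le\chi/8$, the conditional mean of $|\Delta'|-|\Delta|$ is at most $-\eps\ell\chi/2$. With $\theta=\chi/(32\ell)$, Hoeffding's lemma bounds the conditional mean of $e^{\theta(|\Delta'|-|\Delta|)/\eps}$ by
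\[
\exp(-\theta\ell\chi/2+8\theta^2\ell^2)=e^{-\theta\ell\chi/4}=:\alpha<1.
\]
Let $M_j$ be the expectation of $e^{\theta|\Delta_{n+j\ell}|/\eps}$ on the event that $|\Delta_{n+i\ell}|\le2\kappa$ for all $i<j$. We have shown that $M_{j+1}\le\alpha M_j+e^{\theta\kappa/(3\eps)}$. Hence
\[
M_j\le\alpha^jM_0+Ce^{\theta\kappa/(3\eps)},\qquad M_0\le e^{\theta\kappa/\eps}.
\]
By Markov's inequality, a) fails for the first time after round $j$ with probability at most $Ce^{-\theta\kappa/\eps}$, and there are at most $C/\eps$ rounds. In both cases of b) we have $\alpha^{T/\ell}M_0\le1$. So the probability that a) holds and b) fails is at most $Ce^{-\theta\kappa/(6\eps)}$.
\end{proof}

The scheme keeps a current \emph{aim} $\tau\in\Gamma$. An order replaces the aim, and a report states the aim held at that moment. By \eqref{eq:times}, an order at time $n_k$ with $k\ge1$ moves the aim by at most $\kappa\beta^{n_k}/2$, and hence the deviation by at most $\kappa/2$. Up to time $n_0$ the scheme plays the noise rule. Afterwards it is in one of three modes, beginning with the first. Changes of mode at a time $n_k$ precede the report and the new order.
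\begin{itemize}
\item[(i)] \emph{Tracking.} The current aim is tracked. An \emph{alarm} is raised at the end of a round if $|\Delta|>2\kappa$, or if the time is one of $n_1,n_2,\ldots$ and $|\Delta|>\kappa/2$. An alarm starts a recovery.
\item[(ii)] \emph{Recovery.} A recovery started at time $n$ lasts $N$ steps. It follows a deterministic policy which maximizes the probability of $\dist(S',\Gamma_\eta)\le\beta^N$, where $S'=\beta^{-n}(S_{n+N}-S_n)$. Let $Z=S_{n+N}/(1-\beta^{n+N})$. If $Z\in\Gamma$, the aim is reset to $Z$, which makes the deviation zero, and tracking resumes. Otherwise the recovery \emph{fails} and the run is abandoned.
\item[(iii)] \emph{Abandoned.} The noise rule is played forever, and the aim changes only through orders.
\end{itemize}
Let $\Omega_k$ be the event that a recovery started in the $k$-th block fails. Let $V_k=\{z\in\Gamma:\dist(z,\partial\Gamma)\le4Lm^{-k}\}$.

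\begin{proposition}\label{prop:scheme}
For $\beta$ close to one, this scheme has quality $(\delta,\delta)$ with $\delta=e^{-c/\eps}$. For all admissible orders we have $R=\tau_\infty$ outside $\bigcup_k\Omega_k$, and
\[
\Omega_k\subset\{\tau_\infty\in V_k\},\qquad\PP(\Omega_k)\le\delta\lambda\,\PP(\tau_\infty\in V_k).
\]
\end{proposition}

\begin{proof}
(S1): During tracking, including the moment of an alarm, $|\Delta_n|\le3\kappa$. Since $\tau-S_n=\beta^n(\tau+\Delta_n)$, we then have $|\tau-R|\le3\beta^n$. A recovery lasts $N$ steps and receives at most one order. So if the run is not abandoned at time $n_k$, then
\begin{equation}\label{eq:aim}
|\tau_k-R|\le4\beta^{n_k-N}\le16m^{-k}/\kappa.
\end{equation}
In particular $R=\tau_\infty$ if the run is never abandoned. A point $Z$ computed after time $n_k$ satisfies $|Z-R|\le2m^{-k}$. Therefore
\begin{equation}\label{eq:Z}
|Z-\tau_k|\le Lm^{-k}.
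\end{equation}
The report $\tau'_k$ is either $\tau_k$ or such a point.

(S2): Within a block, each period of tracking starts either at $n_k$ with $|\Delta|\le\kappa$, or later with $\Delta=0$. By Lemma \ref{lem:track} it ends in an alarm with conditional probability at most $\delta_0=e^{-c/\eps}$. Given $\mathcal F_{n_k}$, the expected number of alarms in the $k$-th block is thus at most $\delta_0+\delta_0^2+\ldots\le2\delta_0$. A reset in the $k$-th block requires an alarm in this block or the previous one. Hence (S2) holds with $4\delta_0$.

(S3): A recovery in progress at time $n_k$ is over by time $n_k+N$. Tracking from $|\Delta|\le\kappa$ needs at least $\kappa/(4\eps)$ steps to exceed $2\kappa$. By \eqref{eq:times}, every path therefore contains in each block at least $c/\eps$ disjoint stretches of $|E|$ steps under the noise rule. The same is true before time $n_0$. As the policy is deterministic, (S3) holds with $\zeta=\bar q^{\,c/\eps}$. We take $\delta=e^{-c/\eps}$ with a new $c$, so small that $\delta\ge\max\{4\delta_0,\zeta\}$.

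Finally, consider an alarm at time $n$ with aim $\tau$ and deviation $\Delta$. Put $z'=(S'-\Delta)/(1-\beta^N)$. Then
\[
(1-\beta^{n+N})Z=(1-\beta^n)\tau+\beta^n(1-\beta^N)z',
\]
so $Z$ is a convex combination of $\tau$ and $z'$. If $|S'-z|\le\beta^N$ for some $z\in\Gamma_\eta$, then $|z'-z|\le5\kappa/(1-\kappa)\le\eta$. In this case $z'\in\Gamma$ and hence $Z\in\Gamma$. Since $|R-S_N|\le\beta^N$, the definition of $\lambda$ shows that a recovery fails with conditional probability at most $\lambda$.

On $\Omega_k$, \eqref{eq:Z} gives $\dist(\tau_k,\partial\Gamma)\le Lm^{-k}$. The latter event belongs to $\mathcal F_{n_k}$, and by \eqref{eq:tail} it implies $\tau_\infty\in V_k$. The bound on the expected number of alarms now yields the last claim.
\end{proof}

We obtain the first main result.

\begin{theorem}\label{thm:entropy}
For every compact set $\Gamma_0\subset\inte K$ there are $c>0$ and $\beta_0<1$ with the following property. For all $\beta\in(\beta_0,1)$, all $\nu$ and all $G\in P(\Gamma_0)$ there is a policy $\sigma\in\Pidet$ with
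\[
\|F^\sigma-G\|\le e^{-c/(1-\beta)}\big(1+\Ent(G)\big).
\]
\end{theorem}

\begin{proof}
Choose a convex body $\Gamma\subset\inte K$ with $\Gamma_0\subset\inte\Gamma$, any $\eta\in(0,1]$, and $k_0$ with $V_{k_0}\cap\Gamma_0=\emptyset$. Use the scheme above with the orders of Proposition \ref{prop:two} a). By Proposition \ref{prop:scheme},
\[
\PP(R\ne\tau_\infty)\le k_0\delta+\PP(\tau_\infty\notin\Gamma_0)\le k_0\delta+\|\law(\tau_\infty)-G\|.
\]
Thus $\|F^\sigma-G\|\le k_0\delta+2\|\law(\tau_\infty)-G\|\le C\delta(1+\Ent(G))$. The constant $C$ is absorbed by decreasing $c$.
\end{proof}

For $G\in P(\Gamma)$, every policy satisfies $\|F^\sigma-G\|\ge\PP^\sigma_\nu(R\notin\Gamma)$. For doubling targets this is the only obstruction, up to an arbitrarily small margin and the choice of the initial state.

\begin{theorem}\label{thm:doubling}
For every convex body $\Gamma\subset\inte K$ and $\eta\in(0,1]$ there are $c>0$ and $\beta_0<1$ with the following property. Let $\beta\in(\beta_0,1)$ and let $G$ be $e^{c/(1-\beta)}$-doubling on $\Gamma$. Then for every $\nu$ there is a policy $\sigma\in\Pidet$ with
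\[
\|F^\sigma-G\|\le\max_{x\in E}\ \inf_{\sigma'\in\Pi}\PP^{\sigma'}_x(R\notin\Gamma_\eta).
\]
In particular, if the return can be kept in $\Gamma_\eta$ from every initial state, then $F^\sigma=G$.
\end{theorem}

\begin{proof}
We may assume that $\Gamma_\eta$ contains a point $z_0$, since otherwise $\lambda=1$. Write $D_0=e^{c/\eps}$. If $c$ is small, Proposition \ref{prop:two} b) gives orders with $\law(\tau_\infty)=G$. By Proposition \ref{prop:scheme},
\[
\|F^\sigma-G\|\le\delta\lambda\sum_kG(V_k).
\]
Let $\{t_i\}$ be a maximal $m^{-k}$-separated subset of $V_k$ and put $t_i'=t_i+\frac12m^{-k}(z_0-t_i)$. The points $t_i'$ are $m^{-k}/2$-separated, and the balls $B(t_i',2m^{-k})$ cover $V_k$. By convexity, $B(t_i',\eta m^{-k}/2)\subset\Gamma$. Hence the balls $B(t'_i,\eta m^{-k}/5)$ are disjoint and contained in
\[
V'_k=\{z\in\Gamma:\ \eta m^{-k}/5\le\dist(z,\partial\Gamma)\le(4L+2)m^{-k}\}.
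\]
The doubling property gives $G(V_k)\le D_0^CG(V'_k)$. Each point lies in at most $C$ of the sets $V'_k$. So $\|F^\sigma-G\|\le CD_0^C\delta\lambda$, which is at most $\lambda$ for small $c$ and $\beta$ close to one.
\end{proof}

\section{The sharp threshold for real rewards}\label{sec:sharp}

In this section $d=1$ and $K=[g_-,g_+]$. We determine the best coefficient of the entropy in Theorem \ref{thm:entropy} under one more assumption:
\begin{description}
\item[(C3)] Every stationary deterministic policy induces an irreducible Markov chain.
\end{description}
For $\theta>0$ consider the risk-sensitive optimality equation of \cite{hm},
\begin{equation}\label{eq:rs}
e^{-\theta\rho_+(\theta)}\psi(x)=\min_a\ e^{-\theta r(x,a)}\sum_{x'}q(x'|x,a)\psi(x'),\qquad x\in E.
\end{equation}
It has a solution with $\psi>0$. Indeed, let $\mathcal T\psi$ denote the right-hand side. Brouwer's theorem, applied to $\psi\mapsto(\psi+\mathcal T\psi)/\|\psi+\mathcal T\psi\|_1$ on the simplex, gives a non-negative eigenvector of $\mathcal T$. Its zero set is closed under some stationary policy and is therefore empty by (C3). Iterating \eqref{eq:rs} shows that
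\[
\rho_+(\theta)=\lim_{n\to\infty}\ \sup_\sigma\ -\frac1{n\theta}\log\EE_x^\sigma\exp\Big(-\theta\sum_{i<n}r_i\Big).
\]
By Jensen's inequality, $\rho_+$ is non-increasing and at most $g_+$. Applying Hoeffding's lemma under a maximizer of \eqref{eq:aoe} gives $\rho_+(\theta)\ge g_+-C\theta$. Let $-\rho_-(\theta)$ be the corresponding quantity for the reward $-r$. Define
\begin{gather*}
v_\pm=\lim_{\theta\to\infty}\rho_\pm(\theta),\qquad I^*=\sup_{y\in\R}\min\{I_+(y),I_-(y)\},\\
I_+(y)=\int_0^\infty\big(\rho_+(\theta)-y\big)^+d\theta,\qquad I_-(y)=\int_0^\infty\big(y-\rho_-(\theta)\big)^+d\theta.
\end{gather*}
The function $I_+$ is non-increasing, and it is right-continuous by monotone convergence. It is infinite on $(-\infty,v_+)$, finite and continuous on $(v_+,\infty)$, and positive exactly on $(-\infty,g_+)$. Symmetric statements hold for $I_-$.

The next lemma is a large deviation estimate for the quantile problem. Its methods are standard, compare the decreasing risk parameter in \cite{jaquette} and the escape problems in \cite{dm}. Replacing $r$ by $-r$ gives the analogous statements for the event $\{R>y\}$.

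\begin{lemma}\label{lem:ld}
Let $p_\beta(x,y)=\inf_{\sigma\in\Pi}\PP_x^\sigma(R<y)$. For all $x\in E$ and $y\in\R$:
\begin{itemize}
\item[a)] $\limsup_{\beta\to1}\eps\log p_\beta(x,y)\le-I_+(y)$.
\item[b)] If $y<v_+$, then $p_\beta(x,y)=0$ for $\beta$ close to one.
\item[c)] If $y>v_+$, then $\liminf_{\beta\to1}\eps\log p_\beta(x,y)\ge-I_+(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a): Fix $\bar\theta>0$ and an integer $J$, and put $\theta_i=i\bar\theta/J$. For $1\le i<J$, use a minimizer of \eqref{eq:rs} for $\theta_i$ at the times $n$ with $\theta_i<\bar\theta\beta^n\le\theta_{i+1}$. There are $\eps^{-1}\log(1+1/i)+O(1)$ such times. Since $r+1\ge0$, we get
\[
\EE e^{-\bar\theta(R+1)/\eps}\le C\exp\Big(-\frac1\eps\sum_{i=1}^{J-1}\theta_i\log(1+1/i)\big(\rho_+(\theta_i)+1\big)\Big).
\]
The sum tends to $\int_0^{\bar\theta}(\rho_++1)\,d\theta$ as $J\to\infty$. By Markov's inequality the upper limit in a) is at most $-\int_0^{\bar\theta}(\rho_+-y)\,d\theta$. Now optimize over $\bar\theta$.

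Part b): Some decision rule $f$ is a minimizer in \eqref{eq:rs} along a sequence $\theta\to\infty$. For these $\theta$ and all $x,x'$,
\[
e^{-\theta\rho_+(\theta)}\psi(x)\ge e^{-\theta r(x,f(x))}q(x'|x,f(x))\psi(x').
\]
Multiplying around a cycle of possible transitions shows that its mean reward is at least $\rho_+(\theta)-C/\theta$, and hence at least $v_+$. Decomposing a path into cycles gives $\sum_{i<n}r_i\ge nv_+-2|E|$ under $f$. Summation by parts yields $R\ge v_+-2|E|\eps$.

Part c): Fix any policy and put $Y_n=\beta^{-n}(y-S_n)$. Then
\begin{equation}\label{eq:Y}
Y_{n+1}-Y_n=\frac\eps\beta(Y_n-r_n),
\end{equation}
and $R<y$ as soon as $Y_n>1$ for some $n$. Let $\rho_+(\theta)<u_0<u<u'$. We claim that, from a value $Y\ge u$, the process reaches $[u',\infty)$ with probability at least $c\,e^{-\theta(u'-u)/\eps}$ for $\beta$ close to one.

We may start in $[u,u')$. By \eqref{eq:rs} and \eqref{eq:Y}, the process $M_n=\psi(X_n)e^{\theta\beta Y_n/\eps}$ satisfies
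\[
\EE[M_{n+1}|\mathcal F_n]\ge e^{\theta(Y_n-\rho_+(\theta))}M_n.
\]
Let $T$ be the exit time of $Y$ from $(u_0,u')$. Before $T$ the factor is at least $e^{\theta(u_0-\rho_+(\theta))}>1$, while $M_{n\wedge T}$ is bounded above and away from zero. So $T<\infty$ almost surely. The overshoot at time $T$ is $O(\eps)$, and optional stopping gives
\[
e^{\theta\beta u/\eps}\le C\,\PP(Y_T\ge u')\,e^{\theta\beta u'/\eps}+Ce^{\theta\beta u_0/\eps}.
\]
This proves the claim.

For $u\ge y$ let $\theta(u)<\infty$ be the length of the interval $\{\theta>0:\rho_+(\theta)\ge u\}$. Apply the claim successively along a finite grid of levels leading from $y$ to above $1$. At level $u$ take $\theta$ slightly larger than $\theta(u)$. Let first $\beta\to1$, and then refine the grid. The lower limit in c) is thus at least $-\int_y^\infty\theta(u)\,du$, which equals $-I_+(y)$ by Fubini's theorem.
\end{proof}

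Thus $v_+$ is asymptotically the best lower bound, and $v_-$ the best upper bound, which the controller can guarantee for the return. The inequality $v_+<v_-$ says that the noise can overpower the control.

\begin{theorem}\label{thm:sharp}
Assume (C1)--(C3) and $d=1$. Let $\Gamma_0\subset(g_-,g_+)$ be a compact interval of positive length. Each of the following holds for $\beta$ close to one, with constants that may depend on $\gamma$.
\begin{itemize}
\item[a)] If $v_-<v_+$, then for every $G\in P(\Gamma_0)$ there is $\sigma\in\Pidet$ with $\|F^\sigma-G\|\le e^{-c/(1-\beta)}$.
\item[b)] If $v_+<v_-$, then $0<I^*<\infty$. Given $0<\gamma<I^*$, for every $G\in P(\Gamma_0)$ there is $\sigma\in\Pidet$ with
\[
\|F^\sigma-G\|\le e^{-c/(1-\beta)}+e^{-\gamma/(1-\beta)}\Ent(G).
\]
\item[c)] If $v_+<v_-$ and $\gamma>I^*$, then for every $\sigma\in\Pi$ and every interval $J$ of length $|J|$,
\[
F^\sigma(J)\le2\,|J|^{\exp(-\gamma/(1-\beta))}.
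\]
\end{itemize}
Consequently, if $v_+<v_-$, then
\[
\lim_{\beta\to1}\ \sup_{\substack{G\in P(\Gamma_0)\\ \Ent(G)\le e^{\gamma/(1-\beta)}}}\ \inf_\sigma\|F^\sigma-G\|=\begin{cases}0,&\gamma<I^*,\\1,&\gamma>I^*,\end{cases}
\]
whether the infimum is taken over $\Pi$ or over $\Pidet$.
\end{theorem}

\begin{proof}
Both $I_+$ and $I_-$ are positive on $(g_-,g_+)$, so $I^*>0$. If $v_+<y<v_-$, monotonicity gives $I^*\le\max\{I_+(y),I_-(y)\}<\infty$.

Parts a), b): We construct a second steering scheme. Choose $\Gamma=[z_-,z_+]\subset(g_-,g_+)$ with $\Gamma_0\subset\inte\Gamma$. Then choose $t\in(g_-,g_+)$ and $\kappa\in(0,1/16]$ with $[z_--3\kappa,z_++3\kappa]\subset(g_-,g_+)$ and with the following further property.
\begin{itemize}
\item In case a), $[t-5\kappa,t+5\kappa]\subset(v_-,v_+)$.
\item In case b), $I_+(t+5\kappa)>\gamma'$ and $I_-(t-5\kappa)>\gamma'$ for some $\gamma'>\gamma$. This is possible by the one-sided continuity of $I_\pm$.
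\end{itemize}
Define $m,s,L$ by \eqref{eq:par}, and $N,n_k$ as in Section \ref{sec:vector} with $\ell=1$. For the current aim $\tau$ let $Y_n=\beta^{-n}(\tau-S_n)=\tau+\Delta_n$. It follows \eqref{eq:Y}, and each order after the first changes it by at most $\kappa/2$.

The scheme plays the noise rule up to time $n_0$. It then alternates pushes and pauses, starting with a push. At a time $n_k$, the end of a push precedes the report, and the start of a push follows the new order.

A \emph{pause} consists of $\lfloor\kappa/(4\eps)\rfloor$ steps under the noise rule. A \emph{push} started at time $n$ with $Y_n\ge t$ follows a deterministic $N$-stage policy which maximizes the probability of $S'\ge Y_n+\kappa$. As before, $S'=\beta^{-n}(S_{n+N}-S_n)$. The push ends at the first later time with $Y\le t$. For $Y_n<t$ the push is defined symmetrically.

A push which has not ended after $N$ steps \emph{fails}. If it fails at time $n'$, the aim is reset to $Z=S_{n'}+\beta^{n'}t$, so that $Y=t$. There are two exceptions: if it was the first push, or if $Z\notin\Gamma$, the run is abandoned as in Section \ref{sec:vector}.

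A push receives at most one order. If it runs for $N$ steps and $S'\ge Y_n+\kappa$, then
\[
Y_{n+N}\le\beta^{-N}(Y_n+\kappa/2-S')\le-1\le t.
\]
Since $|R-S_N|\le\kappa$, the push therefore fails with conditional probability at most $p_\beta(X_n,Y_n+2\kappa)$. The symmetric bound holds for $Y_n<t$.

The first push starts in $[z_--\kappa,z_++\kappa]$. By Lemma \ref{lem:ld} a), it fails with probability at most $e^{-c/\eps}$. Every pause starts with $|Y-t|\le\kappa$, since crossing $t$ involves one step and at most one order. By \eqref{eq:Y}, every later push then starts with $|Y-t|\le3\kappa$. By Lemma \ref{lem:ld}, it fails with conditional probability zero in case a), and at most $e^{-\gamma'/\eps}$ in case b).

We check the quality of the scheme. During pauses and at the start of a push we have $|Y|\le2$, hence $|\tau-R|\le3\beta^n$. So \eqref{eq:aim}, \eqref{eq:Z} and (S1) follow as before. A reset in the $k$-th block comes from a push, other than the first, which started after time $n_k-N$. Because of the pauses there are at most $C$ such pushes up to time $n_{k+1}$. This gives (S2) with $\delta=0$ in case a) and $\delta=Ce^{-\gamma'/\eps}$ in case b). The same $\delta$ bounds the probability that any push other than the first fails in a given block. By \eqref{eq:times}, each block contains $\lfloor\kappa/(4\eps)\rfloor$ consecutive steps under the noise rule. This gives (S3) with $\zeta=e^{-c/\eps}$.

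Use the orders of Proposition \ref{prop:two} a), and choose $k_0$ with $V_{k_0}\cap\Gamma_0=\emptyset$. If the run is abandoned in the $k$-th block because $Z\notin\Gamma$, then $\tau_\infty\in V_k$ by \eqref{eq:Z} and \eqref{eq:tail}. As in the proof of Theorem \ref{thm:entropy},
\[
\|F^\sigma-G\|\le e^{-c/\eps}+k_0\delta+2\|\law(\tau_\infty)-G\|\le Ce^{-c/\eps}+C\delta\big(1+\Ent(G)\big).
\]
This proves a) and b).

Part c): Fix $\gamma'\in(I^*,\gamma)$ and consider the non-empty open sets
\[
O_+=\{y>v_+:I_+(y)<\gamma'\},\qquad O_-=\{y<v_-:I_-(y)<\gamma'\}.
\]
By the definition of $I^*$, they cover every $y\ne v_\pm$. For $y<v_+$ we have $I_+(y)=\infty$ and thus $I_-(y)\le I^*$. By continuity, $v_+\in O_-$. Likewise $v_-\in O_+$. Since $\R$ is connected, $O_+\cap O_-$ contains two points $y_1<y_2$ with $\iota:=y_2-y_1\le1$.

By Lemma \ref{lem:ld} c), for $\beta$ close to one both $\{R<y_1\}$ and $\{R>y_2\}$ have probability at least $e^{-\gamma'/\eps}$, under every policy and from every state. Let $\omega(u)$ be the supremum of $\PP^\sigma_x(R\in J)$ over all $x$, all $\sigma$ and all closed intervals $J$ of length $u$. An interval of length $\iota$ misses one of the two half-lines, so $\omega(\iota)\le1-e^{-\gamma'/\eps}$.

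Choose $n$ with $\iota/16\le\beta^n\le\iota/8$, and let $|J|=u\le\iota/2$. The event $\{R\in J\}$ is contained in $\{\dist(S_n,J)\le\beta^n\}$. The latter event belongs to $\mathcal F_n$ and forces $R$ into a fixed interval of length $\iota$, so its probability is at most $\omega(\iota)$. Given $\mathcal F_n$, the event $\{R\in J\}$ has probability at most $\omega(u\beta^{-n})$. Hence $\omega(u)\le\omega(\iota)\,\omega(16u/\iota)$, and by induction
\[
\omega\big((\iota/16)^k\big)\le\exp\big(-k\,e^{-\gamma'/\eps}\big),\qquad k\ge0.
\]
For $0<|J|\le1$ take $k=\lfloor\log(1/|J|)/\log(16/\iota)\rfloor$. As $\gamma'<\gamma$, this gives c) for $\beta$ close to one. The remaining lengths follow at once.

The last statement follows from b) and c), applied with an exponent strictly between $\gamma$ and $I^*$. For $\gamma>I^*$, let $G$ be uniform on a subinterval $J$ of $\Gamma_0$ of length $\exp(-e^{\gamma/\eps})$. Then $\Ent(G)=e^{\gamma/\eps}$, while $\sup_\sigma F^\sigma(J)\to0$.
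\end{proof}

\section{Special Cases and Applications}\label{sec:appl}

\subsection{General objectives}
We return to arbitrary $d$ under (C1) and (C2), and to the problem $\sup_\sigma H(F^\sigma)$ of \cite{bgj}. For $\beta$ close to one it becomes a static problem in which the model enters only through $K$.

\begin{corollary}
\begin{itemize}
\item[a)] Let $G$ be absolutely continuous. There are policies $\sigma_\beta\in\Pidet$ with $\|F^{\sigma_\beta}-G\|\to0$ as $\beta\to1$ if and only if $G(K)=1$.
\item[b)] If $H:P(B(0,1))\to\R$ is lower semicontinuous in total variation, then
\[
\liminf_{\beta\to1}\sup_{\sigma\in\Pidet}H(F^\sigma)\ge\sup\{H(G):G\in P(K)\text{ absolutely continuous}\}.
\]
If $H$ is weakly continuous, the optimal values over $\Pi$ and over $\Pidet$ both converge to $\max_{G\in P(K)}H(G)$.
\item[c)] In the setting of Theorem \ref{thm:entropy}, let $B\subset\Gamma_0$ be any Borel set with Lebesgue measure $|B|>0$. Then some $\sigma\in\Pidet$ satisfies
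\[
\PP^\sigma_\nu(R\notin B)\le e^{-c/(1-\beta)}\big(1+\log^+(1/|B|)\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Necessity in a) is Proposition \ref{prop:K}. For sufficiency, approximate $G$ in total variation by bounded densities with compact support in $\inte K$ and apply Theorem \ref{thm:entropy}. The first claim in b) follows from a). The second uses in addition Proposition \ref{prop:K}, the weak compactness of $P(B(0,1))$, and the weak density of the absolutely continuous laws in $P(K)$. For c) let $G$ be uniform on $B$.
\end{proof}

\subsection{Absolutely continuous returns}
With control, absolute continuity can be arranged for every discount factor near one, whatever its arithmetic nature.

\begin{corollary}
For every $\beta$ close to one there is $\sigma\in\Pidet$ such that $F^\sigma$ is absolutely continuous.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:entropy}, each initial state $x$ has a deterministic policy $\sigma_x$ whose return law has a singular part of mass at most $1/4$. Let $B_x$ be a Lebesgue null set carrying this part. Let $T$ be the first $n$ with $\PP^{\sigma_x}_x(R\in B_x|\mathcal F_n)>1/2$. Then $T\ge1$, and $\PP(T<\infty)\le1/2$ by Doob's inequality. On $\{T=\infty\}$ we have $R\notin B_x$ almost surely, by L\'evy's zero-one law. So $\PP(R\in\cdot,\,T=\infty)$ is absolutely continuous.

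Follow $\sigma_{X_0}$ until time $T$, start afresh with $\sigma_{X_T}$, and repeat. Almost surely there are only finitely many restarts. The resulting law is a countable sum of affine images of absolutely continuous measures.
\end{proof}

\subsection{A controlled Bernoulli convolution}
Let $E=A=\{-1,1\}$, $q\equiv1/2$ and $r(x,a)=(1-\vartheta)x+\vartheta a$, where $\vartheta\in(0,1)$ is the strength of the control. Conditions (C1)--(C3) hold with $K=[-\vartheta,\vartheta]$, and
\[
\rho_+(\theta)=-\rho_-(\theta)=\vartheta-\frac{\log\cosh((1-\vartheta)\theta)}\theta,\qquad v_+=-v_-=2\vartheta-1.
\]
For $\vartheta>1/2$, every law with compact support in $(-\vartheta,\vartheta)$ is attained up to an exponentially small error. For $\vartheta<1/2$ and $\beta$ close to one, all return laws have H\"older continuous distribution functions, and by symmetry
\[
I^*=\int_0^\infty\Big(\vartheta-\frac{\log\cosh((1-\vartheta)\theta)}\theta\Big)^+d\theta.
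\]

Let $1/3<\vartheta<1/2$ and $1-2\vartheta<b<\vartheta$. The choice $A_n=-X_n$ guarantees $|R|\le1-2\vartheta$. By Theorem \ref{thm:doubling}, each doubling law on $[-b,b]$ is exactly the return law of a deterministic policy for all $\beta$ close to one. This includes the uniform law, the rescaled Beta laws and the truncated normal laws.

For $\vartheta\le1/3$ we have $v_+\le-\vartheta$. Lemma \ref{lem:ld} c) then shows that every policy misses each fixed law with compact support in $(-\vartheta,\vartheta)$ by at least $e^{-C/(1-\beta)}$. So the exponential rate in Theorem \ref{thm:entropy} cannot be replaced by a faster one.

Memory is essential in this example. Under a Markov policy of the original model the rewards are independent, so $R$ has variance at most $1-\beta$. Such policies cannot approximate any non-degenerate target, even weakly. Hence the reduction to Markov policies mentioned at the end of Section 4 in \cite{bgj} requires the accumulated reward to be part of the state.

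\section{Conclusion}
For discount factors close to one, a finite communicating MDP can produce any density on its polytope of average rewards, with an error in total variation that is controlled by the entropy of the target. One random transition suffices to make external randomization unnecessary. For real rewards and irreducible models, the amount of entropy that can be produced is determined by the risk-sensitive Bellman equation. We have not determined the sharp threshold in the boundary case $v_+=v_-$, for $d\ge2$, or without (C3). Our policies also use the entire history, and we do not know how much of this memory is needed.

\end{document}
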